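\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\KNN}[2]{\mathcal{K}_{\mathrm{NN},#1}^{n,#2}(\E_+)}
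\newcommand{\KP}[2]{\mathcal{K}_{\mathrm{P},#1}^{\rk,#2}}

\title{Sum-of-squares certificates for spectral copositive tensors over symmetric cones and a quaternionic exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
If the form of a tensor on a Euclidean Jordan algebra depends only on eigenvalues, then its copositivity over the symmetric cone is decided on a single Jordan frame.
We ask whether the same is true of its sum-of-squares (SOS) certificates, and we determine the algebras for which it is.
We first prove that every symmetric SOS in the eigenvalues is an SOS on the algebra, provided that no simple ideal is an algebra of quaternionic Hermitian matrices of size at least six.
This covers real and complex matrices, second-order cones, the exceptional algebra, and their products.
Second, we show that this transfer fails for every remaining algebra, and that the smallest degree in which it fails is exactly twelve.
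We then compare the hierarchy of Nishijima and Nakata (2024) with that of Parrilo (2000).
For algebras of the first kind, the two agree on these tensors level by level.
For all other algebras, some such tensor lies in Parrilo's zeroth level on every Jordan frame and yet lies in no level of the hierarchy over the symmetric cone.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns sum-of-squares (SOS) certificates of copositivity over a symmetric cone.
A symmetric tensor $\cA$ of order $m$ on a Euclidean Jordan algebra $(\E,\circ,\bullet)$ is copositive (COP) if the form $\langle\cA,x^{\otimes m}\rangle$ is nonnegative on the cone $\E_+$ of squares.
This property is hard to decide even for a nonnegative orthant, so it is usually replaced with a hierarchy of tractable conditions.

Nishijima and Nakata~\cite{NN2024} constructed such hierarchies in two ways.
The $r$th level of their NN-type hierarchy requires $(x\bullet x)^r\langle\cA,(x\circ x)^{\otimes m}\rangle$ to be an SOS.
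For an orthant, this is the hierarchy of Parrilo~\cite{Parrilo2000}, extended to tensors in~\cite{IA2022}.
Their other hierarchies rest on the fact that $\cA$ is COP if and only if its restriction to every Jordan frame is COP in the usual sense.
A restriction has only as many variables as the rank of $\E$, but there are in general infinitely many frames.

The latter difficulty disappears when all frames give the same restriction, that is, when the form is a function of the eigenvalues of $x$.
We call such tensors \emph{spectral}.
For them, one frame decides copositivity and membership in the frame-based hierarchies.
We ask whether it also decides the SOS condition:
\begin{quote}
Does a spectral tensor lie in the $r$th NN-type level whenever its restriction to a frame lies in Parrilo's $r$th level?
More generally, is a symmetric SOS in the eigenvalues of $x$ an SOS in the coordinates of $x$?
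\end{quote}
Substitution does not answer this, because the eigenvalues are not polynomials in $x$ and the individual squares are not symmetric.

Many other properties pass from a symmetric function to the corresponding function of eigenvalues.
Davis~\cite{Davis1957} proved this for convexity on Hermitian matrices.
Convexity, differentiability, and formulas for subdifferentials are now known to transfer in every Euclidean Jordan algebra~\cite{Baes2007,LT2020,SS2008}.
For the SOS property, the results we know of concern particular families.
The discriminant and subdiscriminants of real symmetric and complex Hermitian matrices are SOS; see~\cite{Domokos2013,Domokos2014,Lax1998} and the references therein.
Kummer~\cite{Kummer2021} lifted symmetric linear matrix inequalities to real symmetric matrices when the representations of the symmetric group involved have at most two rows, and deduced SOS representations of certain Wronskians.
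On the negative side, invariant nonnegative forms that are not SOS are known for other group actions~\cite{GT2023,Saunderson2023}.
Moreover, Nishijima~\cite{Nishijima2026} found a COP tensor of order two over the $5\times5$ semidefinite cone that lies in no NN-type level, although each of its restrictions lies in some Parrilo level by~\cite{SV2024}.
Thus, certificates on frames do not suffice for general tensors.

We answer both questions for all Euclidean Jordan algebras.
First, we lift SOS representations from a frame by explicit formulas.
This gives a positive answer whenever $\E$ has no simple ideal $\Herm_\rho(\HH)$ with $\rho\ge6$, where $\Herm_\rho(\HH)$ is the algebra of $\rho\times\rho$ quaternionic Hermitian matrices.
For polynomials of degree at most ten, it gives a positive answer in every algebra (Theorem~\ref{thm:transfer}).

Second, we prove that the excluded algebras are true exceptions.
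For instance, the form of degree twelve
\begin{equation}\label{eq:intro}
\sum_{\substack{I\subseteq\{1,\dots,6\}\\|I|=3}}\ \prod_{\substack{i<j\\ i,j\in I}}(\lambda_i-\lambda_j)^2\prod_{\substack{i<j\\ i,j\notin I}}(\lambda_i-\lambda_j)^2
\end{equation}
in the eigenvalues of a $6\times6$ Hermitian matrix is an SOS in the entries over $\RR$ and $\CC$, but not over $\HH$ (Corollary~\ref{cor:Specht}).
Hence, unlike the transfer principles cited above, the one for SOS depends on the algebra.
The resulting classification is Theorem~\ref{thm:main}.

Our proofs use the symmetry reduction of Gatermann and Parrilo~\cite{GP2004} and ideas from the theory of Chevalley restriction for covariants.
Our construction over $\RR$ and $\CC$ is an explicit counterpart of the restriction theorem of Broer~\cite{Broer1995}, combined with the realization of the modules of the symmetric group on zero weight spaces~\cite{Gay1976}.
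The rank-two argument in Lemma~\ref{lem:Casimir} is modeled on the single-petaled and quasi-single-petaled types of Oda~\cite{Oda2007}.
To our knowledge, the SOS transfer theorem, the quaternionic construction, and the obstruction at size six are new.

Sect.~\ref{sec:prelim} fixes the terminology.
The positive results are proved in Sect.~\ref{sec:lift} and the negative ones in Sect.~\ref{sec:obstruction}.
In Sect.~\ref{sec:compare}, we apply them to the hierarchies, and Sect.~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
For $\mathbb{F}\in\{\RR,\CC,\HH\}$, let $\Herm_\rho(\mathbb{F})$ be the algebra of $\rho\times\rho$ Hermitian matrices over $\mathbb{F}$ with the product $X\circ Y=(XY+YX)/2$.
Polynomials have real coefficients, and a form is a homogeneous polynomial.
A polynomial is an SOS if and only if it equals $\|\Phi\|^2$ for a polynomial mapping $\Phi$ into a Euclidean space.
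If a nonzero polynomial is an SOS, then so are its homogeneous part of lowest degree and its leading coefficient with respect to any one variable.

The symmetric group $\fS_\rho$ acts on polynomials in $\bl=(\lambda_1,\dots,\lambda_\rho)$ from the left by $(\sigma p)(\bl)=p(\lambda_{\sigma(1)},\dots,\lambda_{\sigma(\rho)})$.
A polynomial $p$ is \emph{harmonic} if $\sum_i\partial^2p/\partial\lambda_i^2=0$.

\subsection{Euclidean Jordan algebras and spectral polynomials}
We refer to~\cite{FK1994} for the following facts.
Let $\E$ be a Euclidean Jordan algebra of dimension $n$ and rank $\rk$.
It is a product $\E_1\times\dots\times\E_s$ of simple ideals, whose ranks we denote by $\rho_1,\dots,\rho_s$.
A simple algebra of rank $\rho\ge4$ is isomorphic to $\Herm_\rho(\RR)$, $\Herm_\rho(\CC)$, or $\Herm_\rho(\HH)$.
We use the inner product $x\bullet y=\tr(x\circ y)$, for which Jordan frames are orthonormal; see Remark~\ref{rem:weights} for other choices.

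Let $\mathfrak{F}$ be the set of ordered Jordan frames that list a frame of $\E_1$ first, then a frame of $\E_2$, and so on.
Every Jordan frame can be ordered in this way~\cite[Sect.~2.2]{NN2024}, so each $x=(x_1,\dots,x_s)\in\E$ can be written as
\begin{equation}\label{eq:spectral}
x=\sum_{j=1}^{\rk}\lambda_jc_j,\qquad \bl\in\RR^{\rk},\quad c=(c_1,\dots,c_{\rk})\in\mathfrak{F}.
\end{equation}
The group $W=\fS_{\rho_1}\times\dots\times\fS_{\rho_s}$ permutes the indices within the $s$ blocks.
For a $W$-invariant polynomial $g$ on $\RR^{\rk}$, we define
\[
g^{\E}(x)=g(\bl).
\]
This is a well-defined polynomial on $\E$, because $g$ is a polynomial in the power sums of the blocks, and the $k$th power sum of the $i$th block is $\tr(x_i^k)$.
If $g$ is a form, then $g^{\E}$ is a form of the same degree.
Restricting to the span of a frame shows that
\begin{equation}\label{eq:easy}
g^{\E}\text{ is an SOS}\ \Longrightarrow\ g\text{ is an SOS}.
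\end{equation}

\subsection{Spectral tensors and approximation hierarchies}
As in~\cite{NN2024}, $\mathcal{S}^{n,m}(\E)$ is the space of symmetric tensors of order $m\ge1$ over $\E$.
For $r\ge0$, the $r$th NN-type level is
\[
\KNN{r}{m}=\{\cA\in\mathcal{S}^{n,m}(\E)\mid (x\bullet x)^r\langle\cA,(x\circ x)^{\otimes m}\rangle\text{ is an SOS}\}.
\]
Parrilo's $r$th level $\KP{r}{m}$ is the same cone for the algebra $\RR^{\rk}$ with the entrywise product.
The restriction of $\cA$ to a frame $c$ is the symmetric tensor $\cA(c)$ over $\RR^{\rk}$ such that $\langle\cA(c),\bl^{\otimes m}\rangle=\langle\cA,(\sum_j\lambda_jc_j)^{\otimes m}\rangle$.

\begin{definition}
A tensor $\cA\in\mathcal{S}^{n,m}(\E)$ is \emph{spectral} if $\cA(c)$ is the same for all $c\in\mathfrak{F}$.
We denote this common restriction by $\bar{\cA}$.
\end{definition}

If $\cA$ is spectral, then $g(\bl)=\langle\bar{\cA},\bl^{\otimes m}\rangle$ is $W$-invariant and $\langle\cA,x^{\otimes m}\rangle=g^{\E}(x)$.
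Conversely, every $W$-invariant form $g$ of degree $m$ defines a spectral tensor in this way.
With
\[
g^{[r]}(\bl)=(\lambda_1^2+\dots+\lambda_{\rk}^2)^r\,g(\lambda_1^2,\dots,\lambda_{\rk}^2),
\]
the definitions read
\begin{equation}\label{eq:dictionary}
\begin{aligned}
\cA\in\KNN{r}{m}&\iff (g^{[r]})^{\E}\text{ is an SOS},\\
\bar{\cA}\in\KP{r}{m}&\iff g^{[r]}\text{ is an SOS}.
\end{aligned}
\end{equation}

\subsection{Representations of the symmetric group}
The irreducible real $\fS_\rho$-modules $S^\tau$ are indexed by the partitions $\tau=(\tau_1\ge\tau_2\ge\cdots)$ of $\rho$, and those of $W$ are their tensor products.
We identify $\tau$ with its diagram $\{(i,j)\mid 1\le j\le\tau_i\}$.
Fill the diagram with $1,\dots,\rho$, and multiply the differences $\lambda_a-\lambda_b$ over all pairs with $a$ above $b$ in the same column.
The result is a \emph{Specht polynomial} of shape $\tau$, and its degree is $b(\tau)=\sum_i(i-1)\tau_i$.
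It is harmonic, being a product of Vandermonde determinants in disjoint sets of variables.
We use the following standard facts~\cite{FH1991,Macdonald1995}.
\begin{enumerate}[(S1)]
\item The Specht polynomials of shape $\tau$ span a copy of $S^\tau$, and $S^\tau$ does not occur among the polynomials of degree less than $b(\tau)$.
\item For a partition $\nu$ of $d\le\rho$, the restriction of $S^\tau$ to $\fS_d$ contains $S^\nu$ if and only if $\nu\subseteq\tau$.
\item (Pieri's rule) Let $\nu$ be a partition of $\rho-d$.
The $\fS_\rho$-module induced from the product of $S^\nu$ with the trivial (resp.\ sign) module of $\fS_d$ is multiplicity-free.
Its constituents are obtained by adding $d$ boxes to $\nu$, no two in the same column (resp.\ row).
\item The sum of all transpositions acts on $S^\tau$ as the scalar $\sum_{(i,j)\in\tau}(j-i)$.
\end{enumerate}

\begin{theorem}[{Haiman and Woo; see \cite[Theorem~1.1]{MOY2022}}]\label{thm:HW}
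A polynomial vanishing at all common real zeros of the Specht polynomials of shape $\tau$ belongs to the ideal that they generate.
\end{theorem}

\begin{definition}
A partition $\tau$ is \emph{thin} if $\tau_3\le1$, that is, if $(2,2,2)\not\subseteq\tau$.
A polynomial in $\rho$ variables is \emph{thin} if the $\fS_\rho$-module it generates contains only modules $S^\tau$ with $\tau$ thin.
\end{definition}

If a partition $\tau$ of $\rho$ is not thin, then $\rho\ge6$ and $b(\tau)\ge6$.

\section{Lifting sums of squares from a Jordan frame}\label{sec:lift}
In this section, we prove the converse of~\eqref{eq:easy} wherever it holds.
Sect.~\ref{subsec:liftable} reduces the problem to finding one multilinear mapping for each partition, and Sect.~\ref{subsec:construct} constructs these mappings.

\subsection{Liftable partitions}\label{subsec:liftable}
\begin{definition}\label{def:liftable}
Let $\E$ be simple of rank $\rho$.
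A partition $\tau$ of $\rho$ is \emph{liftable} for $\E$ if there exist a subgroup $H\subseteq\fS_\rho$, a homomorphism $\chi\colon H\to\{\pm1\}$, an integer $0\le t\le\rho$, and a multilinear mapping $T$ from $\E^t$ to a Euclidean space with the following properties.
\begin{enumerate}[(L1)]
\item $S^\tau$ contains a vector $v\ne0$ with $\pi v=\chi(\pi)v$ for all $\pi\in H$.
\item For every $c\in\mathfrak{F}$, we have $T(c_{i_1},\dots,c_{i_t})=0$ unless $i_1,\dots,i_t$ are distinct.
\item For every $c\in\mathfrak{F}$ and $\sigma,\pi\in\fS_\rho$, the vectors $T_\sigma=T(c_{\sigma(1)},\dots,c_{\sigma(t)})$ satisfy
\[
\langle T_\sigma,T_{\sigma\pi}\rangle=\begin{cases}\chi(\pi)&(\pi\in H),\\0&(\pi\notin H).\end{cases}
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:Phi}
In the situation of Definition~\ref{def:liftable}, let $\mathcal{Q}$ be the space of polynomials $p$ such that $\pi p=\chi(\pi)p$ for all $\pi\in H$.
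There are polynomial mappings $\Phi_p$ $(p\in\mathcal{Q})$ on $\E$ such that, for $x$ as in~\eqref{eq:spectral},
\begin{equation}\label{eq:Phi}
\langle\Phi_p(x),\Phi_q(x)\rangle=\sum_{\sigma\in\fS_\rho}(\sigma p)(\bl)\,(\sigma q)(\bl)\qquad(p,q\in\mathcal{Q}).
\end{equation}
\end{lemma}
\begin{proof}
If $\pi$ fixes $1,\dots,t$, then $T_{\sigma\pi}=T_\sigma$, so (L3) gives $\pi\in H$ and $\chi(\pi)=1$.
Hence each $p\in\mathcal{Q}$ is symmetric in $\lambda_{t+1},\dots,\lambda_\rho$.
The $k$th power sum of these variables is $\sum_{i\le\rho}\lambda_i^k-\sum_{i\le t}\lambda_i^k$.
We can therefore write $p=\sum_{\bm{\alpha}}f_{\bm{\alpha}}\lambda_1^{\alpha_1}\cdots\lambda_t^{\alpha_t}$, where the $f_{\bm{\alpha}}$ are symmetric in all $\rho$ variables.
Define
\[
\Phi_p(x)=\frac{(\rho-t)!}{\sqrt{|H|}}\sum_{\bm{\alpha}}f_{\bm{\alpha}}^{\E}(x)\,T(x^{\alpha_1},\dots,x^{\alpha_t}),
\]
where $x^0$ is the identity element.
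This mapping is polynomial in $x$.
Substituting $x^k=\sum_i\lambda_i^kc_i$ and using (L2), we obtain
\[
\Phi_p(x)=\frac{1}{\sqrt{|H|}}\sum_{\sigma\in\fS_\rho}(\sigma p)(\bl)\,T_\sigma.
\]
By (L3), the left-hand side of~\eqref{eq:Phi} is $|H|^{-1}\sum_\sigma\sum_{\pi\in H}\chi(\pi)(\sigma p)(\bl)(\sigma\pi q)(\bl)$.
Since $\pi q=\chi(\pi)q$, this equals the right-hand side.
\end{proof}

We return to a general algebra $\E=\E_1\times\dots\times\E_s$.

\begin{proposition}\label{prop:lift}
Let $g=p_1^2+\dots+p_N^2$ be $W$-invariant.
Suppose that, for each constituent $S^{\tau^{(1)}}\otimes\dots\otimes S^{\tau^{(s)}}$ of the $W$-module generated by $p_1,\dots,p_N$, every $\tau^{(i)}$ is liftable for $\E_i$.
Then $g^{\E}$ is an SOS.
\end{proposition}
\begin{proof}
Let $\mathbb{U}$ be the Euclidean space with an orthonormal basis $u_{w,j}$ $(w\in W,\ 1\le j\le N)$, on which $W$ acts by $w'u_{w,j}=u_{w'w,j}$.
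The linear mapping $L$ given by $L(u_{w,j})=|W|^{-1/2}wp_j$ is $W$-equivariant.
The sum of $L(u)^2$ over an orthonormal basis of $\mathbb{U}$ does not depend on the basis, and it equals $g$.

Decompose $\mathbb{U}$ orthogonally into irreducible submodules $\mathbb{U}_k$, and take any unit vectors $v_k\in\mathbb{U}_k$.
The self-adjoint operator $u\mapsto\sum_w\langle u,wv_k\rangle wv_k$ on $\mathbb{U}_k$ commutes with $W$ and has trace $|W|$.
It is thus the scalar $|W|/\dim\mathbb{U}_k$, and so
\begin{equation}\label{eq:GP}
g=\sum_k\frac{\dim\mathbb{U}_k}{|W|}\sum_{w\in W}\bigl(wL(v_k)\bigr)^2.
\end{equation}

Fix $k$ with $L(\mathbb{U}_k)\ne0$.
Then $\mathbb{U}_k\cong S^{\tau^{(1)}}\otimes\dots\otimes S^{\tau^{(s)}}$ with all $\tau^{(i)}$ liftable.
We choose $v_k$ to be a tensor product of vectors as in (L1).
Then $q=L(v_k)$ lies in $\mathcal{Q}_1\otimes\dots\otimes\mathcal{Q}_s$, where $\mathcal{Q}_i$ is the space of Lemma~\ref{lem:Phi} in the variables of the $i$th block.
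Write $q=\sum_aq_{a1}\cdots q_{as}$ with $q_{ai}\in\mathcal{Q}_i$.
Applying~\eqref{eq:Phi} in each factor gives
\[
\Bigl\|\sum_a\Phi_{q_{a1}}(x_1)\otimes\dots\otimes\Phi_{q_{as}}(x_s)\Bigr\|^2=\sum_{w\in W}(wq)(\bl)^2.
\]
Hence each inner sum in~\eqref{eq:GP} is an SOS as a polynomial in $x$.
\end{proof}

\subsection{Construction of the multilinear mappings}\label{subsec:construct}
We regard a complex Hermitian space as Euclidean by taking the real part of its inner product.

\begin{lemma}\label{lem:RC}
Every partition of $\rho$ is liftable for $\Herm_\rho(\RR)$ and $\Herm_\rho(\CC)$.
\end{lemma}
\begin{proof}
Let $H$ be trivial, so that (L1) holds, and let $t=\rho$.
With the standard basis $\bm{e}_1,\dots,\bm{e}_\rho$ of $\CC^\rho$, set
\[
\varepsilon=\sum_{\pi\in\fS_\rho}\sgn(\pi)\,\bm{e}_{\pi(1)}\otimes\dots\otimes\bm{e}_{\pi(\rho)},\qquad T(Y_1,\dots,Y_\rho)=(Y_1\otimes\dots\otimes Y_\rho)\varepsilon.
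\]
A Jordan frame has the form $c_i=\bm{u}_i\bm{u}_i^*$ for an orthonormal basis $\bm{u}_1,\dots,\bm{u}_\rho$, which we may take to have determinant one.
Then $\varepsilon$ is unchanged when each $\bm{e}_i$ is replaced with $\bm{u}_i$.
This gives (L2), as well as $T_\sigma=\sgn(\sigma)\,\bm{u}_{\sigma(1)}\otimes\dots\otimes\bm{u}_{\sigma(\rho)}$.
These vectors are orthonormal, which is (L3).
\end{proof}

\begin{lemma}\label{lem:hook}
Every hook $\tau=(\rho-t,1,\dots,1)$ is liftable for every simple algebra of rank $\rho$.
In particular, all partitions are liftable if $\rho\le3$.
\end{lemma}
\begin{proof}
Let $H=\fS_t\times\fS_{\rho-t}$, let $\chi$ be the sign of the first factor, and let $T(y_1,\dots,y_t)=y_1\wedge\dots\wedge y_t\in\bigwedge^t\E$.
Condition (L1) follows from (S3) and Frobenius reciprocity.
Conditions (L2) and (L3) hold because Jordan frames are orthonormal.
\end{proof}

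\begin{lemma}\label{lem:H}
Every thin partition of $\rho$ is liftable for $\Herm_\rho(\HH)$.
\end{lemma}
\begin{proof}
Let $\tau$ be thin, and put $k=\tau_2$, $l=\rho-\tau_1-\tau_2$, and $t=k+l$.
Let $H=\fS_k\times\fS_l\times\fS_{\tau_1}$, and let $\chi$ be the sign of the middle factor.
We obtain $\tau$ from its first row by adding $k$ boxes in distinct columns and then, since $\tau_3\le1$, adding $l$ boxes in distinct rows.
Thus (L1) follows from (S3) and Frobenius reciprocity.

Let $J=\left(\begin{smallmatrix}O&-I\\I&O\end{smallmatrix}\right)$ be of size $2\rho$.
We realize $\Herm_\rho(\HH)$ as the algebra of complex Hermitian matrices of size $2\rho$ that commute with the antiunitary mapping $\bm{u}\mapsto J\bar{\bm{u}}$.
A Jordan frame then has the form $c_i=\bm{u}_i\bm{u}_i^*+\bm{v}_i\bm{v}_i^*$, where $\bm{v}_i=J\bar{\bm{u}}_i$ and $\bm{u}_1,\bm{v}_1,\dots,\bm{u}_\rho,\bm{v}_\rho$ is an orthonormal basis of $\CC^{2\rho}$.
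As $J\bar{\bm{v}}_i=-\bm{u}_i$, we have
\begin{equation}\label{eq:cJ}
c_iJ^\top=\bm{u}_i\bm{v}_i^\top-\bm{v}_i\bm{u}_i^\top.
\end{equation}

In the tensor product $\bigwedge(\CC^{2\rho})\otimes\Sym(\CC^{2\rho})$ of the exterior and symmetric algebras, define
\[
\omega(Y)=\frac12\sum_{a,b}(YJ^\top)_{ab}\,(\bm{e}_a\wedge\bm{e}_b)\otimes1,\qquad
\psi(Y)=\frac1{\sqrt2}\sum_{a,b}(YJ^\top)_{ab}\,\bm{e}_a\otimes\bm{e}_b.
\]
The elements $\omega(Y)$ are central, and the elements $\psi(Y)$ anticommute with each other.
Set
\[
T(Y_1,\dots,Y_t)=\omega(Y_1)\cdots\omega(Y_k)\,\psi(Y_{k+1})\cdots\psi(Y_t).
\]
Its values lie in $\bigwedge^{2k+l}(\CC^{2\rho})\otimes\Sym^l(\CC^{2\rho})$.
We equip the two factors with the inner products given by determinants and permanents of Gram matrices, respectively.
Then distinct square-free monomials in any orthonormal basis are orthonormal.

By~\eqref{eq:cJ},
\[
\omega(c_i)=(\bm{u}_i\wedge\bm{v}_i)\otimes1,\qquad \psi(c_i)=\frac{\bm{u}_i\otimes\bm{v}_i-\bm{v}_i\otimes\bm{u}_i}{\sqrt2}.
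\]
Therefore $\omega(c_i)^2=\omega(c_i)\psi(c_i)=\psi(c_i)^2=0$, which proves (L2).
Moreover, $T_\sigma$ is a combination of $2^l$ orthonormal monomials with coefficients $\pm2^{-l/2}$, so it is a unit vector.
Each of these monomials determines the sets $\{\sigma(1),\dots,\sigma(k)\}$ and $\{\sigma(k+1),\dots,\sigma(t)\}$: they consist of the indices occurring twice and once, respectively, in its exterior factor.
Hence $T_{\sigma\pi}$ is orthogonal to $T_\sigma$ for $\pi\notin H$.
For $\pi\in H$, the commutation rules give $T_{\sigma\pi}=\chi(\pi)T_\sigma$.
This proves (L3).
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $g$ be a $W$-invariant polynomial.
Suppose that $\E$ has no simple ideal isomorphic to $\Herm_\rho(\HH)$ with $\rho\ge6$, or that $\deg(g)\le10$.
Then $g^{\E}$ is an SOS if and only if $g$ is an SOS.
\end{theorem}
\begin{proof}
In view of~\eqref{eq:easy}, let $g=\sum_jp_j^2$.
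By Lemmas~\ref{lem:RC}--\ref{lem:H} and the classification of simple algebras, a partition can fail to be liftable for $\E_i$ only if it is not thin and $\E_i\cong\Herm_\rho(\HH)$ with $\rho\ge6$.
The first assumption excludes such ideals.
Under the second, $\deg(p_j)\le5$, so only thin partitions occur by (S1).
In both cases, Proposition~\ref{prop:lift} applies.
\end{proof}

\section{Obstruction for quaternionic Hermitian matrices}\label{sec:obstruction}
Throughout this section, $\E=\Herm_\rho(\HH)$ with $\rho\ge6$, and its elements are written as quaternionic matrices.
We derive a criterion for $g^{\E}$ to be an SOS in Sect.~\ref{subsec:criterion} and apply it in Sects.~\ref{subsec:Specht} and~\ref{subsec:even}.

\subsection{Harmonic restrictions to a Jordan frame}\label{subsec:criterion}
Let $\Sp(d)$ be the compact group of $d\times d$ quaternionic unitary matrices.
We recall its representations~\cite[Sects.~17.3 and 25.1]{FH1991}.
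The irreducible complex modules $V_\mu$ are indexed by the partitions $\mu$ with at most $d$ parts, and $V_\mu$ is a direct summand of the $|\mu|$th complex tensor power of $\HH^d\cong\CC^{2d}$.
The Casimir operator is $-\sum_a\xi_a^2$, where $(\xi_a)$ is an orthonormal basis of the Lie algebra for the inner product $\operatorname{Re}\tr(\xi^*\eta)$.
It acts on $V_\mu$ as the scalar
\begin{equation}\label{eq:kappa}
\kappa_d(\mu)=\sum_{i=1}^d\mu_i(\mu_i+2d+2-2i)=\sum_{(i,j)\in\mu}\bigl(2d+1+2(j-i)\bigr).
\end{equation}

We let $\Sp(6)$ act on $\E$ by conjugation in the first six rows and columns, and hence on the polynomials on $\E$.
Let $\Omega$ be its Casimir operator.
The group $\Sp(6)$ contains the permutation matrices $\fS_6$ and the diagonal subgroup $M=\Sp(1)^6$.
For a polynomial $P$ on $\E$, put
\[
(RP)(\bl)=P(\diag(\lambda_1,\dots,\lambda_\rho)).
\]
The mapping $R$ is $\fS_6$-equivariant.
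It is also $M$-invariant, because $M$ commutes with real diagonal matrices.
We write $s_{ij}$ for the transposition of $i$ and $j$.

\begin{lemma}\label{lem:Casimir}
Let $U$ be a finite-dimensional $\Sp(6)$-stable space of polynomials on $\E$ such that $R(U)$ consists of harmonic polynomials.
Then
\[
R(\Omega P)=4\sum_{1\le i<j\le6}(1-s_{ij})RP\qquad(P\in U).
\]
\end{lemma}
\begin{proof}
Let $\Omega_{ij}$ be the Casimir operator of the subgroup $\Sp(2)$ in rows and columns $i,j$, and let $\Omega_M$ be the sum of those of the six factors of $M$.
Choose an orthonormal basis of the Lie algebra in which each element is supported on one diagonal entry or on one pair of off-diagonal entries.
Each diagonal basis element contributes to five of the $\Omega_{ij}$, so $\Omega=\sum_{i<j}\Omega_{ij}-4\Omega_M$.
The $M$-invariance of $R$ gives $R\Omega_M=0$.
By symmetry, it remains to prove that
\begin{equation}\label{eq:rank2}
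R(\Omega_{12}P)=4(1-s_{12})RP\qquad(P\in U).
\end{equation}

Let $\E'$ be the space of block diagonal matrices $(aI_2+z)\oplus\diag(\lambda_3,\dots,\lambda_\rho)$, where $a\in\RR$ and $z\in\Herm_2(\HH)$ is traceless.
It is $\Sp(2)$-stable and contains the diagonal matrices, so both sides of~\eqref{eq:rank2} depend only on the restriction of $P$ to $\E'$.
Let $U'$ be the space of these restrictions.

The group $\Sp(2)$ fixes $a,\lambda_3,\dots,\lambda_\rho$ and acts on $z\in\RR^5$ as the full group $\mathrm{SO}(5)$, with highest weight $(1,1)$.
Let $\mathcal{H}_k$ be the space of harmonic forms of degree $k$ in $z$.
These modules are irreducible and pairwise nonisomorphic, and the polynomials on $\E'$ are the direct sum of the spaces
\[
\mathcal{P}_k=\RR[a,\|z\|^2,\lambda_3,\dots,\lambda_\rho]\cdot\mathcal{H}_k\qquad(k\ge0);
\]
see~\cite[Chap.~IV]{SW1971} for spherical harmonics.
The $\mathcal{P}_k$ are thus the isotypic components, and $U'$ is the direct sum of the spaces $U'\cap\mathcal{P}_k$.
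We may therefore assume that $P\in U'\cap\mathcal{P}_k$, on which $\Omega_{12}$ acts as a scalar.

On diagonal matrices, $z=\frac12(\lambda_1-\lambda_2)\diag(1,-1)$.
Hence $RP$ is divisible by $(\lambda_1-\lambda_2)^k$, and $s_{12}RP=(-1)^kRP$.
If $k=0$, both sides of~\eqref{eq:rank2} vanish.
If $k=1$, both equal $8RP$, since $\kappa_2(1,1)=8$.

Finally, let $k\ge2$.
We show that $RP=0$, so that both sides vanish again.
Use orthonormal coordinates on $\RR^\rho$, one of which is $\delta=(\lambda_1-\lambda_2)/\sqrt2$.
If $RP\ne0$, its term of lowest order in $\delta$ is $\delta^jf$, where $j\ge2$ and $f\ne0$ does not involve $\delta$.
The coefficient of $\delta^{j-2}$ in the Laplacian of $RP$ is then $j(j-1)f\ne0$, although $RP$ is harmonic.
\end{proof}

\begin{proposition}\label{prop:thin}
Under the assumptions of Lemma~\ref{lem:Casimir}, every element of $R(U)$ is thin.
\end{proposition}
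\begin{proof}
We prove the assertion for an $\Sp(\rho)$-stable $U$; for a space that is only $\Sp(6)$-stable, thinness is understood with respect to $\fS_6$.
In either case, by (S2), it suffices to show that the $\fS_6$-module $R(U)$ does not contain $S^{(2,2,2)}$.

Suppose that it does, and let $\Pi$ be the projection onto the $S^{(2,2,2)}$-isotypic component.
After complexifying, we find an irreducible $\Sp(6)$-submodule $V\cong V_\mu$ of $U\otimes\CC$ on which $\Pi R$ is nonzero.
By (S4), the sum of the fifteen transpositions acts on $S^{(2,2,2)}$ as $-3$.
Applying $\Pi$ to the identity of Lemma~\ref{lem:Casimir} yields
\[
\kappa_6(\mu)=4(15+3)=72.
\]

We claim that $|\mu|\le7$.
Every box contributes a positive amount to~\eqref{eq:kappa}, so it is enough to show that $\kappa_6(\nu)>72$ for all partitions $\nu$ of $8$ with at most six parts.
Moving a box to a lower row decreases $\kappa_6$, and every such $\nu$ dominates $(2,2,1,1,1,1)$.
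The claim follows from
\[
\kappa_6(2,2,1,1,1,1)=28+24+9+7+5+3=76.
\]

Let $L$ be the composition of $\Pi R$ with an equivariant projection of $(\CC^{12})^{\otimes|\mu|}$ onto $V$.
Then $L$ is nonzero, $\fS_6$-equivariant, and $M$-invariant.
Write $\CC^{12}=C_1\oplus\dots\oplus C_6$, where $C_i$ is the $i$th quaternionic coordinate line.
There are indices $i_1,\dots,i_{|\mu|}$ and a tensor $v\in C_{i_1}\otimes\dots\otimes C_{i_{|\mu|}}$ with $L(v)\ne0$.
Each index occurs an even number of times.
Otherwise, a diagonal sign matrix in $M$ would map $v$ to $-v$, forcing $L(v)=0$.

As $|\mu|\le7$, at most three distinct indices occur.
The symmetric group on three unused indices fixes $v$, and hence it fixes $L(v)$.
However, by (S2), $S^{(2,2,2)}$ has no nonzero $\fS_3$-fixed vector, because $(3)\not\subseteq(2,2,2)$.
This is a contradiction.
\end{proof}

For a symmetric form $g$ of degree $2d$ in $\rho$ variables, let $Z(g)$ be the space of forms of degree $d$ that vanish at all real zeros of $g$.

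\begin{theorem}\label{thm:criterion}
Suppose that $Z(g)$ consists of harmonic forms.
Then $g^{\E}$ is an SOS if and only if $g$ is a sum of squares of thin elements of $Z(g)$.
\end{theorem}
\begin{proof}
The ``if'' part follows from Proposition~\ref{prop:lift} and Lemma~\ref{lem:H}.
Conversely, let $g^{\E}=\sum_jP_j^2$.
The $P_j$ belong to the space $U$ of forms of degree $d$ on $\E$ that vanish at all zeros of $g^{\E}$.
This space is $\Sp(\rho)$-stable, and $R(U)\subseteq Z(g)$.
By Proposition~\ref{prop:thin}, each $RP_j$ is thin, and $g=\sum_j(RP_j)^2$.
\end{proof}

\subsection{Sums of squared Specht polynomials}\label{subsec:Specht}
Let $D_\tau$ be the sum of the squares of the Specht polynomials over all fillings of $\tau$.
Up to positive factors, the forms $D_\tau$ for hooks $\tau$ are the subdiscriminants, and $D_{(2,2,2)}$ is~\eqref{eq:intro}.
By Theorem~\ref{thm:transfer}, every $D_\tau$ gives an SOS on $\Herm_\rho(\RR)$ and $\Herm_\rho(\CC)$.

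\begin{corollary}\label{cor:Specht}
On $\E=\Herm_\rho(\HH)$, the form $D_\tau^{\E}$ is an SOS if and only if $\tau_3\le1$.
In particular, $D_{(\rho-4,2,2)}^{\E}$ is a nonnegative form of degree twelve that is not an SOS.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:HW} and a comparison of degrees, $Z(D_\tau)$ is the span of the Specht polynomials of shape $\tau$.
It consists of harmonic forms and is isomorphic to $S^\tau$.
Thus, all its elements are thin if $\tau$ is thin, and only zero is thin otherwise.
Theorem~\ref{thm:criterion} gives the result.
\end{proof}

\subsection{An even counterexample of degree twelve}\label{subsec:even}
To obtain tensors of the smallest possible order, we need a counterexample of degree twelve that is even in each variable.
Define the symmetric sextic
\begin{equation}\label{eq:h}
h=\sum_{\sigma\in\fS_\rho}\sigma\bigl(\lambda_1\lambda_2(\lambda_3-\lambda_4)^2(\lambda_5-\lambda_6)^2\bigr).
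\end{equation}
Write $y_i=\lambda_i^2$ and, for six distinct indices,
\[
[ab|cd|ef]=\lambda_a\lambda_b(y_c-y_d)(y_e-y_f).
\]
These brackets are harmonic, and $h^{[0]}=\sum_\sigma(\sigma q)^2$ with $q=[12|34|56]$.

\begin{lemma}\label{lem:Z}
The space $Z=Z(h^{[0]})$ is spanned by the brackets.
It is a multiplicity-free $\fS_\rho$-module containing $S^{(\rho-4,2,2)}$.
The number $N$ of its irreducible constituents is $3$ if $\rho=6$, $5$ if $\rho=7$, and $6$ if $\rho\ge8$.
\end{lemma}
\begin{proof}
The brackets belong to $Z$.
They all vanish (a) when $\bl$ has at most three nonzero entries, and (b) when $\bm{y}=\bm{1}+t\bm{e}_i$ with $t\ge0$.
Hence so does every element of $Z$.

Since $Z$ is stable under sign changes of the variables, it is spanned by elements $u(\bm{y})\prod_{i\in I}\lambda_i$, where $u$ is a form and $|I|+2\deg(u)=6$.
By (a), each monomial of such an element involves at least four variables.
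This forces $u=0$ if $|I|=0$.
If $|I|\ge4$, then $\deg(u)\le1$, and (b) forces $u=0$.
If $|I|=2$, then $u=\sum u_{ij}y_iy_j$, where the sum is over the two-element sets $\{i,j\}$ disjoint from $I$, and (b) gives $\sum_ju_{ij}=0$ for every $i\notin I$.
These equations define the module $S^{(\rho-4,2)}$ (see, e.g., \cite[Corollary~3.7]{Kummer2021}), which is spanned by the products $(y_c-y_d)(y_e-y_f)$.

Thus, the brackets span $Z$, and $Z$ is induced from the module $S^{(\rho-4,2)}\otimes S^{(2)}$ of $\fS_{\rho-2}\times\fS_2$.
By (S3), its constituents are $(\rho-2,2)$, $(\rho-3,2,1)$, and $(\rho-4,2,2)$, together with $(\rho-3,3)$ and $(\rho-4,3,1)$ if $\rho\ge7$, and $(\rho-4,4)$ if $\rho\ge8$.
\end{proof}

\begin{table}[t]
\centering
\caption{Products used in the proof of Proposition~\ref{prop:even}. A pattern lists the nonzero exponents of a monomial in $\bl$ in decreasing order.}
\label{tab:products}
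\medskip
\begin{tabular}{clll}
\hline
Row & Product & Pattern & Defined for\\
\hline
1 & $[12|34|56]\cdot[12|34|56]$ & $(4,4,2,2)$ & $\rho\ge6$\\
2 & $[13|24|56]\cdot[23|14|56]$ & $(4,3,3,2)$ & $\rho\ge6$\\
3 & $[12|35|46]\cdot[34|15|26]$ & $(3,3,3,3)$ & $\rho\ge6$\\
4 & $[13|74|56]\cdot[23|74|56]$ & $(4,4,2,1,1)$ & $\rho\ge7$\\
5 & $[12|35|76]\cdot[34|15|76]$ & $(4,3,3,1,1)$ & $\rho\ge7$\\
6 & $[12|85|76]\cdot[34|85|76]$ & $(4,4,1,1,1,1)$ & $\rho\ge8$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop:even}
The form $(h^{[0]})^{\E}$ is not an SOS.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:Z}, the $\fS_\rho$-invariant symmetric tensors in $Z\otimes Z$ form a space $\mathcal{G}$ of dimension $N$.
We first show that the multiplication $p\otimes p'\mapsto pp'$ is injective on $\mathcal{G}$.

The image of $\mathcal{G}$ contains the $\fS_\rho$-averages of the first $N$ products in Table~\ref{tab:products}.
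Each product contains monomials with the pattern listed in its row, and all of them have coefficient one.
That pattern does not occur in any later product.
Indeed, the numbers of odd exponents in the monomials of the six products are $0,2,4,2,4,4$, and the numbers of exponents equal to three are at most $0,2,4,0,2,0$, respectively.
The $N$ averages are therefore linearly independent, which proves the injectivity.

Now suppose that $(h^{[0]})^{\E}$ is an SOS.
By Theorem~\ref{thm:criterion}, $h^{[0]}=\sum_jp_j^2$ with all $p_j$ in the submodule $Z'$ of thin elements of $Z$.
The average of $\sum_jp_j\otimes p_j$ and the tensor $\sum_\sigma\sigma q\otimes\sigma q$ both lie in $\mathcal{G}$ and are both mapped to $h^{[0]}$.
Hence they coincide, and $\sum_\sigma\sigma q\otimes\sigma q\in Z'\otimes Z'$.
Every linear functional $\ell$ on $Z$ that vanishes on $Z'$ then satisfies $\sum_\sigma\ell(\sigma q)^2=0$, so $\ell=0$.
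Thus $Z'=Z$, which is impossible because $Z$ contains $S^{(\rho-4,2,2)}$.
\end{proof}

\section{Comparison with Parrilo's hierarchy}\label{sec:compare}
Let $\E$ again be an arbitrary Euclidean Jordan algebra.
We now answer the questions of Sect.~\ref{sec:intro}.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\E$ has no simple ideal isomorphic to $\Herm_\rho(\HH)$ with $\rho\ge6$.
\item For every $W$-invariant polynomial $g$, the polynomial $g^{\E}$ is an SOS if and only if $g$ is an SOS.
\item For all $m$ and $r$ and every spectral $\cA\in\mathcal{S}^{n,m}(\E)$, we have $\cA\in\KNN{r}{m}$ if and only if $\bar{\cA}\in\KP{r}{m}$.
\item For all $m$, every spectral $\cA\in\mathcal{S}^{n,m}(\E)$ with $\bar{\cA}\in\KP{0}{m}$ belongs to $\bigcup_{r\ge0}\KNN{r}{m}$.
\end{enumerate}
If (i) fails, then the smallest degree of a counterexample to (ii) is twelve, and (iv) fails for every $m\ge12$.
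\end{theorem}
\begin{proof}
Theorem~\ref{thm:transfer} shows that (i) implies (ii).
By~\eqref{eq:dictionary}, (ii) implies (iii), which clearly implies (iv).

Suppose that (i) fails, say $\E_1=\Herm_\rho(\HH)$ with $\rho\ge6$.
Let $D=D_{(\rho-4,2,2)}$, regarded as a form in the variables of the first block.
By Corollary~\ref{cor:Specht}, the restriction of $D^{\E}$ to $\E_1$ is not an SOS, so $D$ violates (ii).
An SOS has even degree, so Theorem~\ref{thm:transfer} excludes counterexamples of degree less than twelve.

For $m\ge12$, let $\cA$ be the spectral tensor defined by $g=(\lambda_1+\dots+\lambda_{\rk})^{m-12}D$.
The form $g^{[0]}$ is a product of SOS, so $\bar{\cA}\in\KP{0}{m}$.
Suppose that $(g^{[r]})^{\E}$ is an SOS for some $r$, and substitute $x=(I+Y,0,\dots,0)$ with $Y\in\E_1$.
Because $D$ depends only on the differences of its variables, we obtain the SOS
\[
\bigl(\tr((I+Y)^2)\bigr)^{r+m-12}\,D^{\E_1}(2Y+Y^2).
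\]
Its homogeneous part of lowest degree is $\rho^{r+m-12}\,2^{12}D^{\E_1}(Y)$, which must then be an SOS.
This contradicts Corollary~\ref{cor:Specht}, so (iv) fails.
\end{proof}

The next theorem locates the first disagreement between the two hierarchies.

\begin{theorem}\label{thm:sharp}
If $m+r\le5$, then the equivalence in Theorem~\ref{thm:main}(iii) holds for every $\E$.
If $\E$ has a simple ideal isomorphic to $\Herm_\rho(\HH)$ with $\rho\ge6$, then there is a spectral tensor $\cA$ of order six such that $\bar{\cA}\in\KP{0}{6}$ and $\cA\notin\KNN{0}{6}$.
If, in addition, $\E$ is not simple, then this tensor lies in no NN-type level.
\end{theorem}
\begin{proof}
The form $g^{[r]}$ in~\eqref{eq:dictionary} has degree $2(m+r)$, so the first assertion follows from Theorem~\ref{thm:transfer}.

Let $\E_1=\Herm_\rho(\HH)$ with $\rho\ge6$, and let $\cA$ be defined by the form~\eqref{eq:h} in the variables of the first block.
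Then $\bar{\cA}\in\KP{0}{6}$.
On $\E_1$, the form $\langle\cA,(x\circ x)^{\otimes6}\rangle$ restricts to $h^{\E_1}(X^2)$, which is not an SOS by Proposition~\ref{prop:even}.
Hence $\cA\notin\KNN{0}{6}$.

Finally, let $s\ge2$, and let $c$ be a primitive idempotent of $\E_2$.
If $\cA\in\KNN{r}{6}$, then the substitution $x=(X,tc,0,\dots,0)$ shows that $(\tr(X^2)+t^2)^rh^{\E_1}(X^2)$ is an SOS.
So is its leading coefficient $h^{\E_1}(X^2)$ with respect to $t$, a contradiction.
\end{proof}

Whenever the two hierarchies agree, the semidefinite constraint of size $\binom{n+r+m-1}{r+m}$ that describes the $r$th NN-type level can be replaced, on spectral tensors, with one of size $\binom{\rk+r+m-1}{r+m}$.
For the exceptional algebra, where $n=27$ and $\rk=3$, and for $r+m=4$, these sizes are $27405$ and $15$.
We also obtain the following exactness result, which includes the quaternionic algebras.

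\begin{corollary}
Let $\E$ be simple.
Every COP spectral tensor of order $m$ belongs to $\KNN{0}{m}$ if and only if $\rk\le2$, $m\le2$, or $(\rk,m)=(3,4)$.
\end{corollary}
\begin{proof}
As $\cA$ ranges over the COP spectral tensors of order $m$, the form $g^{[0]}$ ranges over the nonnegative even symmetric forms of degree $2m$ in $\rk$ variables.
By the main theorem of Goel, Kuhlmann, and Reznick~\cite{GKR2017}, all these forms are SOS precisely in the listed cases.
Necessity now follows from~\eqref{eq:easy}.
Each listed case has $\rk\le3$ or $2m\le4$, so sufficiency follows from Theorem~\ref{thm:transfer}.
\end{proof}

\begin{remark}\label{rem:weights}
The NN-type hierarchy is defined in~\cite{NN2024} for any associative inner product.
Such an inner product has the form $\sum_iw_i\tr(x_i\circ y_i)$ with $w_i>0$.
Theorems~\ref{thm:main} and~\ref{thm:sharp} remain valid, with the same proofs, if the squares in Parrilo's multiplier are given the corresponding weights.
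\end{remark}

\section{Conclusion and future works}\label{sec:conclusion}
We determined when SOS certificates of spectral polynomials can be lifted from a Jordan frame to the whole algebra.
The lifting always exists unless the algebra has a quaternionic simple ideal of rank at least six.
Without such an ideal, the NN-type hierarchy on spectral tensors is Parrilo's hierarchy on the eigenvalues.
With such an ideal, the lifting first fails in degree twelve, and increasing the level does not always repair the failure.

Two questions remain for $\Herm_\rho(\HH)$ with $\rho\ge6$.
First, Theorem~\ref{thm:criterion} characterizes the SOS property of $g^{\E}$ only when $Z(g)$ is harmonic, and we have no description of all spectral SOS in terms of the eigenvalues.
Second, for orders $2\le m\le5$, we do not know whether the two hierarchies continue to agree on spectral tensors at levels $r>5-m$.

\end{document}
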